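# Sharp, Dimension-Uniform Approximation Rates for the Random Vector Functional-Link Net Without Smoothness of the Activation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We determine the approximation rate of the random vector functional-link (RVFL) net over the whole class of activation functions admitted by Igelnik and Pao, which includes discontinuous ones. There are two main results. 1) With $n$ independent nodes, drawn from an explicit distribution that depends neither on the activation nor on the target, the root mean square error for a function of Sobolev smoothness $s$ on the $d$-dimensional cube is $O(n^{-s/d})$ if $s<d/2$, $O(\sqrt{\log n/n})$ if $s=d/2$, and $O(1/\sqrt n)$ if $s>d/2$. The bound is given for all $n$ and $d$, with a constant independent of both. 2) None of the three rates can be improved in this generality. In the first case no space of dimension $n$ beats the RVFL by more than a factor independent of $n$ and $d$.**

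## I. Introduction

Our aim is to find the true rate in the approximation theorem of Igelnik and Pao [1] for the random vector functional-link (RVFL) net. Such a net is a sum

$$f_n(x)=\sum_{j=1}^n a_j\,g(w_j\cdot x+b_j) \tag{1}$$

in which the nodes $(w_j,b_j)$ are drawn independently from a prescribed distribution and only the $a_j$ are fitted. In [1] the activation $g$ need only lie in $L^1\cap L^2$ or have a derivative in $L^2$. Theorem 3 there asserts a root mean square error $C/\sqrt n$ for every Lipschitz function on the cube. Its constant, however, depends on a parameter that is sent to zero as $n$ grows. The corrected theorem of Needell et al. [2] gives mean square error $\varepsilon+O(1/n)$ for each fixed $\varepsilon$, with no rate of convergence to zero.

We keep the two stages of [1]: the target is approximated by an integral over the nodes, and the integral is estimated by the Monte-Carlo method. We then add a third stage. The Monte-Carlo error splits into a rough part, which is already small, and a smooth part, which becomes the target for further nodes. Repeating this gives sharp rates with no continuity assumption on $g$.

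Sharp exponents have been known for particular activations. Petrushev [3] obtained the order $n^{-s/d}$ on Sobolev classes with deterministic nodes. With random nodes the order $(\log n/n)^{s/d}$ was proved by Liu, Mao and Xu [4] for powers of the ReLU, and by Fu and Wang [5] for the hyperbolic tangent, logistic and error functions. Li, Mao and Xu [6] treat analytic activations on the sphere. These results use the special form of $g$, and their constants depend on $d$.

The dependence on $d$ was studied for the ReLU by Hsu et al. [7], and in the uniform norm by Salanevich and Schavemaker [8]. The bounds of [7] determine the logarithm of the required width up to a constant factor. For Lipschitz functions in a fixed dimension they give error $O(n^{-1/(2d+6)})$. The benchmark for all $n$ and $d$ is the order of the Kolmogorov widths of periodic Sobolev classes, found by Kühn, Mayer and Ullrich [9].

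Several of our tools have earlier sources. The integral representation is a ridgelet transform [10]–[12]. Repeated Monte-Carlo approximation of a residual is used for sampling recovery in [13], [14], and for random ReLU nets by Bresler and Nagaraj [15]. Reaching random nets through polynomials is also an established device; see [16]. The dimension count in Theorem 2 follows [17] and [7].

We prove three theorems. Theorem 1 is the upper bound, for every nonconstant activation of [1], every integer smoothness, every dimension and every width. Theorem 2 shows that for $s<d/2$ it is optimal among all linear spaces, uniformly in $d$. Theorem 3 shows that for $s\ge d/2$ it is optimal over the class of activations, including the logarithm at $s=d/2$.

Section II contains the statements. Section III explains the arguments and proves the corollaries. Sections IV and V discuss use and open questions, and the Appendix proves the theorems.

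## II. Main Results

Let $I=[-\frac12,\frac12]$ and $Q=I^d$, and write $\|\cdot\|$ for the norm of $L^2(Q)$. For an integer $s\ge1$ put

$$\|f\|_{H^s}^2=\sum_{j=0}^s\int_Q|\nabla^jf|^2,\qquad |\nabla^jf|^2=\sum_{i_1,\dots,i_j}|\partial_{i_1}\cdots\partial_{i_j}f|^2 .$$

If $V_n$ is the random space of all nets (1), the error is

$$\rho_n(f)=\big(E\operatorname{dist}^2(f,V_n)\big)^{1/2}, \tag{2}$$

with distance taken in $L^2(Q)$. This is the criterion of [1], on the whole cube.

A real function $g$ is an *activation of order* $k\ge1$ if it is not almost everywhere equal to a polynomial and

$$g=g_0+g_1,\qquad g_0\in L^2(\mathbb R),\quad g_1^{(k)}\in L^2(\mathbb R), \tag{3}$$

where the derivative is a weak one. Every nonconstant activation of [1] has order 1. So do the step function and every nonzero element of $L^2(\mathbb R)$. The ReLU has order 2.

The nodes are drawn as follows. Given $n\ge2$, $d$ and $s$, set

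$$D=\max(d-1,2s),\qquad p=D-d+1,\qquad \Omega=d\,n^{1/d}.$$

Take independent $\theta,r,u$, where $\theta$ is uniform on the unit sphere, $r$ has density proportional to $(1+r)^{-p}$ on $[0,\Omega]$, and $u$ is standard Cauchy. Put

$$w=r\theta,\qquad b=(1+r)u. \tag{4}$$

For $d>2s$ the radius $r$ is simply uniform.

To express the rate, define

$$\epsilon(n,d)^2=\begin{cases}\min\Big\{1,\dfrac{\log(ed/\log n)}{\log n}\Big\},&2\le n\le e^d,\\[2mm] d^{-1}n^{-2/d},&n>e^d,\end{cases}
\qquad
\Phi_s(n,d)=\begin{cases}\epsilon(n,d)^s,&d>2s,\\ \sqrt{\log n/n},&d=2s,\\ 1/\sqrt n,&d<2s.\end{cases}$$

*Theorem 1:* Let $g$ be an activation of order $k$, and let $s\ge1$ be an integer. There is a constant $C=C(g,k,s)$ with the following property. For all $n\ge2$ and all $d\ge1$ such that $2k\le\max(d-1,2s)$, the RVFL with $n$ independent nodes (4) satisfies

$$\rho_n(f)\le C\,\Phi_s(n,d)\,\|f\|_{H^s}\qquad\text{for every } f\in H^s(Q). \tag{5}$$

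For $k=1$, and hence for the activations of [1], the condition on $d$ always holds.

For the lower bounds, let $\mathcal B_s$ be the unit ball of $H^s(Q)$. Let $\mathcal L$ be the set of functions of mean zero that satisfy the Lipschitz condition of [1],

$$|f(x)-f(y)|\le\kappa\sum_i|x_i-y_i|, \tag{6}$$

with $\kappa=1$.

*Theorem 2:* For each $s$ there is $c=c(s)>0$ such that, for all $n\ge2$, all $d\ge1$ and every random subspace $V_n\subset L^2(Q)$ of dimension at most $n$,

$$\sup_{f\in\mathcal B_s}\rho_n(f)\ge c\,\epsilon(n,d)^s,\qquad \sup_{f\in\mathcal L}\rho_n(f)\ge c\sqrt d\,\epsilon(n,d).$$

Deterministic subspaces are included. Thus, for $d>2s$, the RVFL attains the Kolmogorov width of $\mathcal B_s$ up to a factor independent of $n$ and $d$. For $d\le2s$ the rate $\Phi_s$ is slower than the width, and the next theorem shows that this loss is real.

*Theorem 3:* Let $d\le2s$. For each $n$ fix any joint distribution of $n$ nodes, and let $\delta_n>0$ tend to zero. Then there is a nonzero, nonnegative, continuous activation $g$ of compact support for which

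$$\limsup_{n\to\infty}\ \frac{\sup_{f\in\mathcal B_s}\rho_n(f)}{\delta_n\Phi_s(n,d)}=\infty .$$

If $s=1$, the same holds with $\mathcal L$ in place of $\mathcal B_1$.

The following corollaries replace Theorems 3 and 1 of [1], respectively. In both, $g$ has order 1, the nodes are (4) with $s=1$, and $C$ depends only on $g$.

*Corollary 1:* If $f$ satisfies (6) and has mean $\bar f$, then $\rho_n(f)\le C(\kappa+|\bar f|)\sqrt d\,\Phi_1(n,d)$. In particular,

$$\rho_n(f)\le C(\kappa+|\bar f|)\times\begin{cases}1/\sqrt n,&d=1,\\ \sqrt{\log n/n},&d=2,\\ n^{-1/d},&d\ge3,\ n>e^d.\end{cases}$$

*Corollary 2:* If $|f(x)-f(y)|\le\omega(|x-y|)$ with $\omega\ge0$ concave and nondecreasing, then

$$\rho_n(f)\le C\big(\omega(\Phi)+\Phi\|f\|\big),\qquad \Phi=\Phi_1(n,d).$$

We can also say exactly when the rate announced in [1] is available.

*Corollary 3:* There is a rule for drawing the nodes, independent of $f$ and $g$, which gives $\rho_n(f)=O(1/\sqrt n)$ for all activations of order 1 and all $f\in H^s(Q)$ if and only if $s>d/2$. For Lipschitz functions such a rule exists if and only if $d=1$.

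## III. Sketch of the Proofs

Since $g$ is not a polynomial, its Fourier transform is nonzero somewhere on the positive half-line. Averaging over the radius $r$ moves that part of the spectrum to any desired frequency. A sufficiently localized function $F$ with frequencies below $R$ can therefore be written as

$$F(x)=E\big[a(w,b)\,g(w\cdot x+b)\big].$$

By (3), the Monte-Carlo error for this expectation is a sum $\Delta_0+\Delta_1$. The term $\Delta_0$ has the desired size. The term $\Delta_1$ can be much larger, as happens for sigmoids, but its $H^k$ norm is controlled. We approximate it with the other half of the nodes. This bounds the worst error at width $2\nu$ in terms of the worst error at width $\nu$, and the recursion closes with no logarithmic loss.

Uniformity in $d$ needs a further idea. When $n$ is large, a factor $C^d$ in the variance is harmless, because it is offset by reducing $R$ by a constant factor. No such factor is allowed in the error of approximating $f$ by $F$. Yet extending $f$ beyond the cube, one coordinate at a time, introduces one. We avoid it by changing the Hilbert norm in one variable so that extension becomes an isometry and restriction a contraction. Both properties survive tensor products, and the factor $C^d$ then enters only the variance. For $n\le C^d$ we use Legendre polynomials instead.

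Theorem 2 compares $V_n$ with a large orthonormal family of cosines. For Theorem 3 we multiply an activation by $1+\eta\cos(\lambda e^t)$, with $\lambda$ very large. The oscillations produced by distinct nodes are almost orthogonal and cannot cancel. An accurate net must then have small output weights, and Bessel's inequality limits how many orthogonal targets it can approximate.

*Proof of Corollary 1:* We have $|\nabla f|\le\kappa\sqrt d$. The Poincaré inequality $\|f-\bar f\|\le\|\nabla f\|/\pi$ gives $\|f\|_{H^1}\le|\bar f|+\kappa\sqrt{2d}$. Now apply (5). ∎

*Proof of Corollary 2:* Put $L=\omega(\Phi)/\Phi$, so that $\omega(t)\le\omega(\Phi)+Lt$. The function $h(x)=\inf_{y\in Q}[f(y)+L|x-y|]$ is $L$-Lipschitz and satisfies $0\le f-h\le\omega(\Phi)$. Hence $\|h\|_{H^1}\le\|f\|+\omega(\Phi)+L$. The claim follows from $\rho_n(f)\le\|f-h\|+\rho_n(h)$, the bound (5), and $\Phi\le1$. ∎

*Proof of Corollary 3:* Sufficiency is Theorem 1. In the remaining cases use Theorem 2, or Theorem 3 with $\delta_n=(\log n)^{-1/2}$. For some $g$, the continuous seminorms $\sqrt n\,\rho_n$ are then not uniformly bounded on the unit ball of the space in question. By the uniform boundedness principle they are unbounded at a single function. ∎

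## IV. Explanation of the Use in Applications

The distribution (4) is easy to sample, and it need not be changed when the activation is changed. The successive corrections occur only in the proof. A single least squares fit in $L^2(Q)$ over all $n$ nodes is at least as accurate. By Markov's inequality, pooling $L$ independent batches of $n$ nodes gives error at most $2\rho_n(f)$ with probability at least $1-4^{-L}$.

For $d\ge3$, functions of mean zero satisfying (6), and accuracy $\varepsilon\le c\kappa$, a width of $(C\kappa/\varepsilon)^d$ is sufficient and a width of $(c\kappa/\varepsilon)^d$ is necessary. Table I compares the guarantees.

TABLE I. $L^2$ ERROR OF RANDOM NETS FOR LIPSCHITZ FUNCTIONS, $d\ge3$

| Source | Activation | Rate for fixed $d$ | Dependence on $d$ |
|---|---|---|---|
| [2] | $g$ or $g'$ in $L^1\cap L^\infty$, with nonzero integral | none | superexponential width |
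| [7] | ReLU | $n^{-1/(2d+6)}$ | width sharp up to a power |
| [4] | powers of the ReLU | $(\log n/n)^{1/d}$ | unspecified |
| [5] | tanh, logistic, erf | $(\log n/n)^{1/d}$ | unspecified |
| Theorem 1 | every activation of order 1 | $n^{-1/d}$ | error sharp up to a constant |

For their special activations, [4] and [5] also give rates faster than $1/\sqrt n$ for very smooth targets, and bounds valid for all targets on one draw. Our criterion (2) concerns each target separately.

## V. Conclusions and Recommendations

For the activations of Igelnik and Pao, the best rate that a sampling rule can guarantee on $H^s$ is $\Phi_s(n,d)$. Below $s=d/2$, neither the randomness of the nodes nor the roughness of the activation costs more than a constant factor, whatever the dimension. From $s=d/2$ on, roughness is the limiting factor.

Three questions remain open here. Our distribution differs from the one in [1], whose exact rate we have not determined. Theorem 3 does not cover nodes chosen with knowledge of $g$. Finally, Theorem 1 omits some activations of higher order in low dimensions, such as the ReLU with $s=1$ and $d\le4$.

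## Appendix

The positive constants $C,c$ may change from line to line and depend only on $g,k,s$. The letter $A$ denotes any quantity bounded by $Cd^C$. We write $S$ for the unit sphere and $d\theta$ for its uniform probability measure. The volume of the unit ball is $v_d\le(C/\sqrt d)^d$. The Fourier transform is $\hat U(\xi)=\int U(x)e^{-i\xi\cdot x}dx$, and its support is called the spectrum. The symbol $|\cdot|$ is the Euclidean norm, also for multi-indices.

The function $\ell(m)=m\log(ed/m)$ is increasing, maps $(0,d]$ onto itself, and satisfies

$$\ell(\delta m)\le\delta\log(e/\delta)\,\ell(m),\qquad 0<\delta\le1. \tag{7}$$

For $2\le n\le e^d$ define $m_*$ by $\ell(m_*)=\log n$. Since $m_*\le\log n\le\sqrt{edm_*}$, we have

$$\tfrac12\min(1,1/m_*)\le\epsilon(n,d)^2\le\min(1,1/m_*). \tag{8}$$

### Proof of Theorem 1

An activation of order $k$ also has order $k+1$. To see this, take $\varphi\in C_c^\infty(\mathbb R)$ with integral 1 and vanishing moments of orders $1,\dots,k-1$. Taylor's formula gives $g_1-g_1*\varphi\in L^2$, while $(g_1*\varphi)^{(k+1)}=g_1^{(k)}*\varphi'\in L^2$. We may therefore assume

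$$s\le k,\qquad 2k\le D.$$

Fix $n$, and with it the distribution (4). Put $Z=\int_0^\Omega(1+r)^{-p}dr$. For $\nu\ge0$, let $\rho_\nu$ be the error with $\nu$ independent nodes from this fixed distribution, and set

$$W_\sigma(\nu)=\sup_{f\in\mathcal B_\sigma}\rho_\nu(f)^2\le1 .$$

A *profile of band* $R\ge1$ is a measurable complex function $G(\theta,\tau)$ on $S\times(0,\infty)$ which is $C^{k+1}$ in $\tau$, vanishes for $\tau>R$, and has

$$[G]^2=\sum_{j=0}^{k+1}\int_S\int_0^\infty(1+\tau)^p\min(1,\tau)^{2j}\,|\partial_\tau^jG|^2\,d\tau\,d\theta<\infty .$$

It represents the function

$$F_G(x)=\operatorname{Re}\int_S\int_0^RG(\theta,\tau)e^{i\tau\theta\cdot x}\,d\tau\,d\theta .$$

*Step 1:* There is $t_0=t_0(g)>0$ such that, for every profile of band $R\le t_0\Omega$, some real function $a(w,b)$ satisfies $F_G=E[a\,g(w\cdot x+b)]$ in $L^2(Q)$ and

$$E\|a\,g_0(w\cdot x+b)\|^2\le AZ[G]^2,\qquad E\|a\,g_1(w\cdot x+b)\|_{H^k}^2\le AZR^{2k}[G]^2. \tag{9}$$

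*Proof:* The Cauchy–Schwarz inequality and integration give

$$|g_1^{(j)}(y)|\le C(1+|y|)^{k-j-1/2},\qquad 0\le j<k. \tag{10}$$

Thus $(1+|y|)^{-k-1}g\in L^2$, and $g$ is a tempered distribution. Away from zero, $\hat g=\hat g_0+(it)^{-k}\widehat{g_1^{(k)}}$ is a locally square integrable function. It does not vanish identically on $(0,\infty)$, because $g$ is real and is not a polynomial. Choose $0<t_0<t_1$ and a complex $\psi\in C_c^\infty(t_0,t_1)$ with $\int\hat g(t)\psi(t)\,dt/t=1$. Define

$$\Psi_{r,\theta}(t)=G(\theta,rt)\psi(t),\qquad T(r,\theta,b)=\hat\Psi_{r,\theta}(b).$$

For every real $y$,

$$\int T(r,\theta,b)\,g(y+b)\,db=\int G(\theta,rt)\psi(t)\hat g(t)e^{ity}\,dt. \tag{11}$$

For smooth $\Psi_{r,\theta}$ this is the definition of $\hat g$. The general case follows by approximation in $H^{k+1}(\mathbb R)$.

Put $y=r\theta\cdot x$ in (11), integrate over $\theta\in S$ and $0<r<\Omega$, and substitute $\tau=rt$. Since $t\Omega\ge R$ on the support of $\psi$, the real part of the result is $F_G(x)$. Dividing by the density of $(r,\theta,b)$, we set

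$$a=\pi Z(1+r)^{p+1}(1+u^2)\operatorname{Re}T,\qquad u=b/(1+r).$$

It remains to prove (9), which also gives the integrability needed to read the iterated integral as an expectation.

For $j\le k+1$, Plancherel's theorem and the Leibniz rule give

$$\int u^{2j}|T|^2db=\frac{2\pi}{(1+r)^{2j}}\int|\Psi_{r,\theta}^{(j)}|^2dt\le C\sum_{i\le j}\min(1,r)^{2i}\int_{t_0}^{t_1}|(\partial_\tau^iG)(\theta,rt)|^2dt .$$

Here $r$ and $rt$ are comparable, so

$$\int_0^\Omega\!\int_S\int(1+r)^p(1+u^2)^{k+1}|T|^2\,db\,d\theta\,dr\le C[G]^2. \tag{12}$$

Also, for any nonnegative $N(w,b)$,

$$E[a^2N]\le\pi Z\int_0^\Omega\!\int_S\int(1+r)^{p+1}(1+u^2)|T|^2N\,db\,d\theta\,dr. \tag{13}$$

Some coordinate of $w$ has modulus at least $r/\sqrt d$. Integrating first in that coordinate gives

$$\|h(w\cdot x+b)\|^2\le\sqrt d\,r^{-1}\|h\|_{L^2(\mathbb R)}^2. \tag{14}$$

Take $N=\|g_0(w\cdot x+b)\|^2$. For $r\ge1$, (14) gives $(1+r)N\le A$. For $r<1$ we use $\int N\,db=\|g_0\|_{L^2(\mathbb R)}^2$ together with

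$$\sup_b\,(1+u^2)|T|^2\le C\int(1+u^2)|T|^2db .$$

The last bound holds because $T$ and $bT$ are Fourier transforms of functions supported in $[t_0,t_1]$. Now (12) and (13) give the first part of (9).

Next take $N=\|g_1(w\cdot x+b)\|_{H^k}^2=\sum_{j\le k}r^{2j}\|g_1^{(j)}(w\cdot x+b)\|^2$. On $Q$ we have $1+|w\cdot x+b|\le\sqrt d\,(1+r)(1+|u|)$. Using (10) for $j<k$ and (14) for $j=k$, we get

$$(1+r)N\le A(1+r)^{2k}(1+u^2)^k.$$

Since $T=0$ for $r>R/t_0$, the second part of (9) follows from (12) and (13).

*Step 2:* For every profile of band $R\le t_0\Omega$ and every $\nu\ge1$,

$$\rho_{2\nu}(F_G)^2\le\frac{AZ[G]^2}{\nu}\big(1+R^{2k}W_k(\nu)\big). \tag{15}$$

*Proof:* For $i=0,1$ put

$$\Delta_i=E[a\,g_i(w\cdot x+b)]-\frac1\nu\sum_{j=1}^\nu a(w_j,b_j)\,g_i(w_j\cdot x+b_j).$$

Then $F_G-\Delta_0-\Delta_1$ is a net on the first $\nu$ nodes. By independence and (9),

$$E\|\Delta_0\|^2\le AZ[G]^2/\nu,\qquad E\|\Delta_1\|_{H^k}^2\le AZR^{2k}[G]^2/\nu .$$

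Conditionally on the first $\nu$ nodes, the other $\nu$ approximate $\Delta_1$ with mean square error at most $W_k(\nu)\|\Delta_1\|_{H^k}^2$. Adding the two nets proves (15).

*Step 3:* Let $\sigma\in\{s,k\}$. Let $J$ be a linear isometry from $L^2(I)$ into a Hilbert space with norm $\|\cdot\|_*$. Let $\Pi_0,\Pi_1,\dots$ be mutually orthogonal projections of that space whose sum is the identity. Suppose that

$$\sum_l l^{2j}\|\Pi_lJv\|_*^2\le C\sum_{i=1}^j\|v^{(i)}\|_{L^2(I)}^2,\qquad 1\le j\le\sigma, \tag{16}$$

for all polynomials $v$. Then, with $\Pi_\alpha=\Pi_{\alpha_1}\otimes\dots\otimes\Pi_{\alpha_d}$ and the Hilbert tensor norm,

$$\sum_\alpha|\alpha|^{2\sigma}\|\Pi_\alpha J^{\otimes d}f\|_*^2\le C\|f\|_{H^\sigma}^2. \tag{17}$$

*Proof:* By density and Fatou's lemma we may take $f$ to be a polynomial. We have $|\alpha|^{2\sigma}\le\sigma!\sum_\beta\prod_i\alpha_i^{2\beta_i}$, where $\beta$ runs over the multi-indices with $\sum_i\beta_i=\sigma$.

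Fix $\beta$. Inequalities between nonnegative quadratic forms are preserved by tensor products. Apply (16) in the at most $\sigma$ variables with $\beta_i>0$, and Parseval's identity in the others. The contribution of $\beta$ is then at most $C\sum_{\beta'}\|\partial^{\beta'}f\|^2$, summed over those $\beta'\le\beta$ that have the same support as $\beta$. Each $\beta'$ arises from at most $2^\sigma$ choices of $\beta$, which proves (17).

*Step 4:* Let $\sigma\in\{s,k\}$, $K\ge1$ and $f\in\mathcal B_\sigma$. There is a profile of band $R=5K\sqrt d$ such that

$$\|f-F_G\|^2\le C(K^2d)^{-\sigma},\qquad [G]^2\le C^dK^D(K^2d)^{-\sigma}. \tag{18}$$

*Proof:* We first construct a trigonometric approximation. Regard $I$ as a subset of $\mathbb T=\mathbb R/2\mathbb Z$. Take a linear extension operator $J$ that is bounded from $H^j(I)$ to $H^j(\mathbb T)$ for $0\le j\le\sigma$. Replacing $Jv$ by $\bar v+J(v-\bar v)$, we may assume $J1=1$. Give $L^2(\mathbb T)$ the equivalent Hilbert norm

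$$\|h\|_*^2=\|h\|_{L^2(I)}^2+\|h-J(h|_I)\|_{L^2(\mathbb T)}^2 .$$

In this norm $J$ is an isometry and restriction to $I$ is a contraction.

Let $\mathcal T_l$ be the space of real trigonometric polynomials of degree at most $l$ on $\mathbb T$, with $\mathcal T_{-1}=\{0\}$. Let $\Pi_l$ be the $*$-orthogonal projection onto $\mathcal T_l\ominus\mathcal T_{l-1}$. Summation by parts gives

$$\sum_l l^{2j}\|\Pi_lh\|_*^2=\sum_{l\ge0}\big((l+1)^{2j}-l^{2j}\big)\operatorname{dist}_*^2(h,\mathcal T_l)\le C\|h^{(j)}\|_{L^2(\mathbb T)}^2 .$$

For the inequality, replace $\operatorname{dist}_*$ by the ordinary distance and use Parseval's identity. Taking $h=J(v-\bar v)$ and applying the Poincaré inequality gives (16).

The tensor norm $\|\cdot\|_*$ is within a factor $C^d$ of the norm of $L^2(\mathbb T^d)$, and restriction to $Q$ is still a contraction. The index set $\{|\alpha|^2\le m\}$ is downward closed. Hence the sum of the ranges of its projections $\Pi_\alpha$ is exactly the space $\mathcal S_m$ of real trigonometric polynomials with frequencies $\pi z$, where $z\in\mathbb Z^d$ and $|z|^2\le m$.

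Let $P$ be the $*$-orthogonal projection of $J^{\otimes d}f$ onto $\mathcal S_{K^2d}$. By (17),

$$\|f-P\|^2\le C(K^2d)^{-\sigma},\qquad \|P\|\le\|P\|_*\le1. \tag{19}$$

Summation by parts, the equivalence of norms and (17) also give

$$\int_{\mathbb T^d}|\nabla^\sigma P|^2=\pi^{2\sigma}\sum_{m\ge0}\big((m+1)^\sigma-m^\sigma\big)\operatorname{dist}_{L^2(\mathbb T^d)}^2(P,\mathcal S_m)\le C^d\sum_\alpha|\alpha|^{2\sigma}\|\Pi_\alpha P\|_*^2\le C^d .$$

Thus $\|P\|_{H^\sigma(\mathbb T^d)}\le C^d$.

We next localize $P$. Let $Y\in\mathbb R^d$ have independent coordinates with a fixed Schwartz density whose spectrum lies in $[-1,1]$, and put $\mu=EY_1^2$. Let $B$ be the centered ball of radius $(1+2\sqrt\mu)\sqrt d$. Take a smooth $\zeta$ with values in $[0,1]$, equal to 1 on $B$ and to 0 outside $2B$, such that $|\nabla^j\zeta|\le A$ for $j\le\sigma$. Put

$$\chi(x)=E\,\zeta(x-Y/K),\qquad U=\chi P .$$

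Then $U$ is a real Schwartz function whose spectrum lies in the ball of radius $(\pi+1)K\sqrt d<R$.

The moment bound for sums of independent centered variables gives $E(|Y|^2-\mu d)^{2\sigma}\le Cd^\sigma$. Therefore, on $Q$,

$$0\le1-\chi\le\Pr\{|Y|^2>4\mu K^2d\}\le Cd^\sigma(K^2d)^{-2\sigma}\le C(K^2d)^{-\sigma}.$$

With (19) this yields $\|f-U\|^2\le C(K^2d)^{-\sigma}$.

Moreover, $|\nabla^j\chi(x)|^2\le A\Pr\{x\in2B+Y/K\}$ for $j\le\sigma$. By comparison of volumes, each translate of $2B$ meets at most $C^d$ period cells of $P$. Since $E|Y|^{2k+2}\le A$, we obtain

$$\sum_{j\le\sigma}\int_{\mathbb R^d}(1+|x|^2)^{k+1}|\nabla^jU|^2dx\le C^d. \tag{20}$$

Finally, put $G(\theta,\tau)=\gamma\tau^{d-1}\hat U(\tau\theta)$ with $\gamma=dv_d/(2\pi)^d$. Fourier inversion in polar coordinates gives $F_G=U$. The Leibniz rule gives

$$[G]^2\le\frac{A\gamma}{(2\pi)^d}\sum_{i\le k+1}\int_{|\xi|\le R}(1+|\xi|)^p|\xi|^{d-1}|\nabla^i\hat U|^2d\xi .$$

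As $p+d-1=D\ge2\sigma$, the weight in this integral is at most $2^pR^{D-2\sigma}\max(1,|\xi|)^{2\sigma}$. Plancherel's theorem and (20) now give $[G]^2\le C^d\gamma R^{D-2\sigma}$. Since $\gamma\le(C/\sqrt d)^d$ and $D\le d+2s$, this proves (18).

*Step 5:* There is a constant $0<c_0<1/e$ such that (5) holds whenever $K_0:=c_0(n/Z)^{1/D}\ge1$.

*Proof:* Let $\sigma\in\{s,k\}$, $K\ge1$ and $5K\sqrt d\le t_0\Omega$. Steps 2 and 4 give

$$(K^2d)^\sigma W_\sigma(2\nu)\le C+\frac{C^dZK^D}{\nu}\big(1+(K^2d)^kW_k(\nu)\big). \tag{21}$$

If $d>2s$, then $Z=\Omega$ and $\frac12c_0n^{1/d}\le K_0\le c_0n^{1/d}$. If $d\le2s$, then $D\ge d$ and $Z\ge c$. In both cases $K_0\le Cc_0n^{1/d}$. For small $c_0$ we therefore have $5K_0\sqrt d\le t_0\Omega$ and $K_0\le n/4$.

Put

$$K_j=2^{-j}K_0,\qquad \nu_j=\lfloor2^{-j}n\rfloor,\qquad X_j=(K_j^2d)^kW_k(\nu_j).$$

Suppose $K_j\ge1$. Then $\nu_j\ge2\nu_{j+1}$ and $\nu_{j+1}\ge2^{-j-2}n\ge1$, so

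$$C^dZK_j^D/\nu_{j+1}\le4C^dc_0^D .$$

Because $D\ge d/2$, we can fix $c_0$ so that the right side is at most $\frac12(4d)^{-k}$ for all $d$. Then (21) becomes

$$(K_j^2d)^\sigma W_\sigma(\nu_j)\le C_1+\tfrac12d^{-k}X_{j+1}, \tag{22}$$

with a constant $C_1\ge1$.

When $K_j<1$, we have $X_j\le d^k$. Downward induction in (22) with $\sigma=k$ therefore gives $X_j\le2C_1d^k$ for all $j$. Using (22) once more, with $\sigma=s$ and $j=0$, we obtain

$$W_s(n)\le2C_1(K_0^2d)^{-s}.$$

If $d>2s$, then $K_0\ge1$ forces $n>e^d$, and this bound is at most $C\epsilon(n,d)^{2s}$. If $d\le2s$, it is at most $CZ/n$. Here $Z=\log(1+\Omega)\le C\log n$ for $d=2s$, and $Z\le1$ for $d<2s$. This is (5).

*Step 6:* Let $d>2k$, let $1\le m\le d$ be an integer, and let $f\in\mathcal B_s$. There is a profile of band $C\sqrt d$ such that

$$\|f-F_G\|^2\le Cm^{-s},\qquad [G]\le e^{C\ell(m)}. \tag{23}$$

*Proof:* Here $p=0$. Since $\ell(m)\ge\max(m,\log(ed))$, any factor $AC^m$ is at most $e^{C\ell(m)}$.

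Apply Step 3 with $J$ the identity and $\Pi_l$ the projection onto the $l$th Legendre polynomial on $I$. To check (16), recall that these polynomials are eigenfunctions of $Lv=-((\frac14-x^2)v')'$, with eigenvalues $l(l+1)$. The form $\langle L^jv,v\rangle$ equals $\int|L^{j/2}v|^2$ for even $j$, and $\int(\frac14-x^2)|(L^{(j-1)/2}v)'|^2$ for odd $j$. Both expressions involve only $v',\dots,v^{(j)}$, with bounded coefficients. Thus (17) applies, and $P=\sum_{|\alpha|^2\le m}\Pi_\alpha f$ satisfies $\|f-P\|^2\le Cm^{-s}$.

There are at most $\binom{d+m}{m}\le e^{2\ell(m)}$ indices in this sum. The absolute values of the coefficients of the $l$th normalized Legendre polynomial add up to at most $C^l$. Hence $P$ is a combination of monomials $x^\beta$ with $|\beta|^2\le m$, and its coefficients have absolute sum at most $e^{C\ell(m)}$.

Take such a monomial, and let $j\le m$ be its degree. Write a standard Gaussian vector as $X=\varrho\theta$, with $\varrho=|X|$ independent of $\theta$. Let $\mathrm{He}_\beta$ be the product of the monic Hermite polynomials of degrees $\beta_i$. Gaussian integration by parts gives $j!\,x^\beta=E[\mathrm{He}_\beta(X)(X\cdot x)^j]$. Equivalently,

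$$x^\beta=\int_Sq_\beta(\theta)\Big(\frac{\theta\cdot x}{\sqrt d}\Big)^jd\theta,\qquad q_\beta(\theta)=\frac{d^{j/2}}{j!}\,E_\varrho\big[\mathrm{He}_\beta(\varrho\theta)\varrho^j\big].$$

We have $E\,\mathrm{He}_\beta(X)^2=\beta!\le e^m$ and $E\varrho^{2j}\le(3d)^j$. By Cauchy–Schwarz,

$$\|q_\beta\|_{L^2(S)}\le C^md^j/j!\le e^{C\ell(m)}.$$

Collecting terms of equal degree, we find real functions $q_0,\dots,q_m$ with

$$P(x)=\sum_{j=0}^m\int_Sq_j(\theta)\Big(\frac{\theta\cdot x}{\sqrt d}\Big)^jd\theta,\qquad \sum_j\|q_j\|_{L^2(S)}\le e^{C_2\ell(m)}\le e^{C_2d}. \tag{24}$$

Let $M=\lceil2C_2+5\rceil d$, and let the real variable $Y$ have density proportional to $(\sin y/y)^{2M}$. Since $\sin^21>\frac12$, this density is at most $2^{M-1}|y|^{-2M}$. It follows that

$$E[\,|Y|^i;\ |Y|>4\,]\le2^{-M},\qquad 0\le i\le M.$$

The function $\chi(y)=\Pr\{|y-Y|\le5\}$ takes values in $[0,1]$, has spectrum in $[-2M,2M]$, and satisfies

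$$1-\chi\le2^{-M}\ \text{ on }[-1,1],\qquad \int|y|^i\chi(y)\,dy\le10\,E(5+|Y|)^i\le C^{i+1}\quad(i\le M). \tag{25}$$

Put $h_j(t)=(t/\sqrt d)^j\chi(t/\sqrt d)$ and $G(\theta,\tau)=\pi^{-1}\sum_jq_j(\theta)\hat h_j(\tau)$. Because $2(m+k+1)\le M$, the bounds (24), (25) and Plancherel's theorem show that $G$ is a profile of band $2M/\sqrt d$ with $[G]\le e^{C\ell(m)}$. Also

$$F_G(x)=\sum_j\int_Sq_j(\theta)h_j(\theta\cdot x)\,d\theta .$$

On $Q$ we have $|\theta\cdot x|\le\sqrt d$, so $|F_G-P|\le2^{-M}e^{C_2d}\le e^{-d}\le e^{-m}$. This proves (23).

*Step 7:* The bound (5) also holds when $K_0<1$.

*Proof:* For each $d$, only finitely many $n$ have $K_0<1$. For $d$ below any fixed threshold, the trivial bound $\rho_n(f)\le\|f\|$ is therefore enough. So assume that $d>2k$ and that the band in Step 6 is at most $t_0d\le t_0\Omega$.

The inequality $K_0<1$ gives $n\le(2/c_0)^d$, and hence $Z\le Cd$. Apply Step 6, then Step 2 with $\nu=\lfloor n/2\rfloor$ and $W_k\le1$. For every integer $1\le m\le d$ we get

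$$W_s(n)\le Cm^{-s}+e^{C_3\ell(m)}/n .$$

Take $m_*$ as in (8) if $n\le e^d$, and $m_*=d$ otherwise. In both cases $\ell(m_*)\le\log n$ and $\epsilon(n,d)^2\ge c\min(1,1/m_*)$. Choose a constant $\delta\in(0,1)$ with $(C_3+1)\delta\log(e/\delta)\le1$, and put $m=\lfloor\delta m_*\rfloor$.

If $m=0$, then $\epsilon(n,d)\ge c$ and the trivial bound suffices. Otherwise (7) gives $e^{C_3\ell(m)}/n\le e^{-\ell(m)}\le Cm^{-s}$. Thus $W_s(n)\le Cm^{-s}\le C\epsilon(n,d)^{2s}$. ∎

### Proof of Theorem 2

Write $\epsilon=\epsilon(n,d)$. The functions $e_z(x)=\sqrt2\cos(2\pi z\cdot x)$, indexed by the nonzero vectors $z$ of nonnegative integers, are orthonormal and have mean zero. They satisfy $\|e_z\|_{H^s}\le C|z|^s$.

Take any family of at least $2n$ of them. By Bessel's inequality, the squared norms of their projections onto $V_n$ add up to at most $n$. Hence

$$\text{the average of }\rho_n(e_z)^2\text{ over the family is at least }\tfrac12. \tag{26}$$

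At least one of the following statements holds.

a) The integer $K=\lceil(2n)^{1/d}\rceil$ satisfies $K\sqrt d\le C/\epsilon$.

b) Some integer $1\le m\le d$ satisfies $m\le C/\epsilon^2$ and $\binom dm\ge2n$.

Indeed, a) is immediate for $n>e^d$. For $n\le e^d$ put $m=\lceil16m_*\rceil$, so that $m\le17/\epsilon^2$ by (8). If $m>d/e$, then $d\le17e/\epsilon^2$ and $K\le6$, which gives a). If $m\le d/e$, then (7) with $\delta=1/16$ gives

$$\log\binom dm\ge m\log(d/m)\ge\tfrac12\ell(m)\ge2\log n\ge\log(2n),$$

which gives b).

In case a) use the family $z\in\{1,\dots,K\}^d$. In case b) use the indicator vectors of the $m$-element subsets of $\{1,\dots,d\}$. In both cases $|z|\le C/\epsilon$, and (26) proves the bound for $\mathcal B_s$.

For $\mathcal L$ in case a), note that $e_z/(2\sqrt2\pi K)\in\mathcal L$. By (26) the supremum is at least $c/K\ge c\sqrt d\,\epsilon$.

In case b), choose uniformly at random $\lfloor d/m\rfloor$ disjoint $m$-element sets, with indicator vectors $z_l$. With independent random signs, put $f=(2\sqrt2\pi)^{-1}\sum_l\pm e_{z_l}$. Each variable occurs in at most one term, so $f\in\mathcal L$. Since $\rho_n^2$ is a quadratic form, averaging over the signs removes the cross terms. By (26), the average of $\rho_n(f)^2$ is at least $\lfloor d/m\rfloor/(16\pi^2)\ge cd\epsilon^2$. ∎

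### Proof of Theorem 3

List the functions $e_z$, $z\in\{1,2,\dots\}^d$, as $e_1,e_2,\dots$ in order of nondecreasing $\max_lz_l$. Then $c\,i^{-s/d}e_i\in\mathcal B_s$ for all $i$. If $s=1$, these functions also lie in $\mathcal L$.

*Step 1:* We construct the activation as a product

$$g(t)=\max(1-|t|,0)\prod_{j\ge1}\big(1+\eta_j\cos(\lambda_je^t)\big).$$

Write $g_{[j]}$ for this expression with the product stopped after $j$ factors. Set $\eta_1=1/100$ and $n_0=1$. Given $g_{[j-1]}$ and $\eta_j$, choose $n=n_j>n_{j-1}$ with $\delta_n\le\eta_j/j$, and put $\eta_{j+1}=\eta_j/(100\sqrt n)$. It remains to choose $\lambda_j$.

Consider a realization of the $n$ nodes. Discard repetitions, nodes with $w=0$, and nodes for which $g_{[j-1]}(w\cdot x+b)$ vanishes on $Q$. For the remaining nodes put

$$u_l=\frac{g_{[j-1]}(w_l\cdot x+b_l)}{\|g_{[j-1]}(w_l\cdot x+b_l)\|},\qquad \phi_l=e^{w_l\cdot x+b_l},\qquad v_l=u_l\cos(\lambda\phi_l).$$

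A nonconstant real analytic function $\phi$ has nonzero gradient almost everywhere. For $h\in L^1(Q)$, the image of $h\,dx$ under $\phi$ is therefore absolutely continuous. By the Riemann–Lebesgue lemma, $\int_Qh\cos(\lambda\phi)\,dx\to0$ as $\lambda\to\infty$.

This applies to $\phi_l$, to $\phi_l+\phi_{l'}$, and to $\phi_l-\phi_{l'}$ for $l\ne l'$. Consequently the $v_l$ tend weakly to zero, and their Gram matrix tends to half the identity. Let $X$ be the span of $1$, $e_1,\dots,e_n$ and the $u_l$. For all large $\lambda$,

$$\operatorname{dist}\Big(\sum_la_lv_l,\ X\Big)\ge\tfrac12|a|\qquad\text{for every vector }a. \tag{27}$$

This is true for every realization. We may thus fix a deterministic $\lambda=\lambda_j$ for which the event (27) has probability at least $\frac12$.

The product converges uniformly to a nonzero, nonnegative, continuous function supported in $[-1,1]$. It satisfies

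$$g\le2g_{[j-1]},\qquad |g-g_{[j]}|\le4\eta_{j+1}\,g_{[j-1]}. \tag{28}$$

*Step 2:* For this activation, with $n=n_j$ and $\eta=\eta_j$,

$$\sum_{i=1}^n\rho_n(e_i)^{-2}\le520\,n/\eta^2. \tag{29}$$

*Proof:* Put $h_l=g(w_l\cdot x+b_l)/\|g_{[j-1]}(w_l\cdot x+b_l)\|$ for the retained nodes. Every net has the form $f_n=\text{const}+\sum_la_lh_l$. By (28),

$$\|h_l\|\le2,\qquad \|h_l-u_l-\eta v_l\|\le\eta/(25\sqrt n).$$

On the event (27) it follows that $\|e_i-f_n\|\ge\eta|a|/4$ for all $i\le n$.

Let $f_n$ be the best approximation to $e_i$, let $\Delta_i=\|e_i-f_n\|$, and put $q_i=\sum_l\langle h_l,e_i\rangle^2$. Since $e_i$ has mean zero,

$$1-\Delta_i\le\langle f_n,e_i\rangle\le|a|\sqrt{q_i}\le4\Delta_i\sqrt{q_i}/\eta .$$

Hence $\Delta_i^{-2}\le2+32q_i/\eta^2$. Bessel's inequality gives $\sum_iq_i\le4n$, so $\sum_{i\le n}\Delta_i^{-2}\le130n/\eta^2$ on the event (27). If $\mathbf 1$ is the indicator of that event, the Cauchy–Schwarz inequality gives

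$$\tfrac14\le(E\mathbf 1)^2\le\rho_n(e_i)^2\,E[\mathbf 1\,\Delta_i^{-2}].$$

Dividing by $\rho_n(e_i)^2$ and summing over $i$ proves (29).

*Step 3:* Let $M_n$ be the supremum of $\rho_n$ over $\mathcal B_s$, or over $\mathcal L$ when $s=1$. Then $\rho_n(e_i)\le Ci^{s/d}M_n$. For $n=n_j$, the bound (29) yields

$$M_n^2\ge\frac{c\,\eta_j^2}{n}\sum_{i=1}^ni^{-2s/d}\ge c\,\eta_j^2\,\Phi_s(n,d)^2\ge c\,j^2\delta_n^2\,\Phi_s(n,d)^2 .$$

Letting $j\to\infty$ proves the theorem. ∎

## References

[1] B. Igelnik and Y.-H. Pao, "Stochastic choice of basis functions in adaptive function approximation and the functional-link net," *IEEE Trans. Neural Networks*, vol. 6, pp. 1320–1329, 1995.

[2] D. Needell, A. A. Nelson, R. Saab, P. Salanevich, and O. Schavemaker, "Random vector functional link networks for function approximation on manifolds," arXiv:2007.15776.

[3] P. P. Petrushev, "Approximation by ridge functions and neural networks," *SIAM J. Math. Anal.*, vol. 30, pp. 155–189, 1998.

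[4] X. Liu, T. Mao, and J. Xu, "Integral representations of Sobolev spaces via ReLU$^k$ activation function and optimal error estimates for linearized networks," arXiv:2505.00351, 2025.

[5] Z. Fu and Y. Wang, "Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks," arXiv:2608.19797, 2026.

[6] J. Li, T. Mao, and J. Xu, "Sharp approximation on the sphere by linearized shallow networks with analytic activations," arXiv:2609.26276, 2026.

[7] D. Hsu, C. Sanford, R. A. Servedio, and E. V. Vlatakis-Gkaragkounis, "On the approximation power of two-layer networks of random ReLUs," in *Proc. COLT*, 2021.

[8] P. Salanevich and O. Schavemaker, "Efficient uniform approximation using random vector functional link networks," arXiv:2306.17501, 2023.

[9] T. Kühn, S. Mayer, and T. Ullrich, "Counting via entropy: New preasymptotics for the approximation numbers of Sobolev embeddings," *SIAM J. Numer. Anal.*, vol. 54, 2016.

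[10] N. Murata, "An integral representation of functions using three-layered networks and their approximation bounds," *Neural Networks*, vol. 9, pp. 947–956, 1996.

[11] E. J. Candès, "Harmonic analysis of neural networks," *Appl. Comput. Harmon. Anal.*, vol. 6, pp. 197–218, 1999.

[12] S. Sonoda and N. Murata, "Neural network with unbounded activation functions is universal approximator," *Appl. Comput. Harmon. Anal.*, vol. 43, pp. 233–268, 2017.

[13] G. W. Wasilkowski and H. Woźniakowski, "The power of standard information for multivariate approximation in the randomized setting," *Math. Comp.*, vol. 76, pp. 965–988, 2007.

[14] D. Krieg, "Optimal Monte Carlo methods for $L^2$-approximation," *Constr. Approx.*, vol. 49, pp. 385–403, 2019.

[15] G. Bresler and D. Nagaraj, "A corrective view of neural networks: Representation, memorization and learning," in *Proc. COLT*, 2020.

[16] G. Yehudai and O. Shamir, "On the power and limitations of random features for understanding neural networks," in *Proc. NeurIPS*, 2019.

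[17] A. R. Barron, "Universal approximation bounds for superpositions of a sigmoidal function," *IEEE Trans. Inform. Theory*, vol. 39, pp. 930–945, 1993.
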